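\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LF}{\mathcal{L}}
\newcommand{\hLF}{\widehat{\mathcal{L}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathit{err}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\hcost}{\widehat{\mathit{cost}}}
\newcommand{\price}{\mathit{price}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ea}{\epsilon_\alpha}
\newcommand{\eg}{\epsilon_\gamma}
\newcommand{\Hlin}{H_{\mathit{lin}}}
\newcommand{\Hlog}{H_{\phi,L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximately Metric-Fair Learning with Best-Possible Accuracy}
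\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rothblum and Yona [ICML 2018] call a predictor $(\alpha,\gamma)$-fair if it respects a similarity metric, up to slack $\gamma$, on all but an $\alpha$ fraction of pairs of individuals. Their polynomial-time learners for linear and logistic predictors meet this requirement, but compete in accuracy only with $(\alpha',\gamma')$-fair predictors for which $\alpha'+\gamma'\le\alpha\gamma$.

We give \emph{strong} learners for both classes: they compete with all $(\alpha-\ea,\gamma-\eg)$-fair predictors in the class. The running time is polynomial as soon as \emph{either} of the tolerances $\ea,\eg$ is a constant. When both are inverse-polynomial we show that the task is NP-hard, even for improper learners. For constant $\ea$, the result extends to every class that can be efficiently agnostically learned without fairness constraints.
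\end{abstract}

\section{Introduction}

When a learned predictor is used to make decisions about people, a regulator may demand that it be fair, and its owner will want it to be as accurate as that demand permits. Dwork \emph{et al.}~\cite{DHPRZ} expressed the demand through a similarity metric: the predictions for two individuals should differ by no more than their distance. Rothblum and Yona~\cite{RY} adapted this notion to learning from a sample, by permitting a small fraction of the pairs to violate it. They called the resulting task \emph{probably approximately correct and fair} (PACF) learning.

They distinguished two accuracy goals. A \emph{strong} learner is compared with hypotheses that meet essentially the same fairness requirement as the learner does. A \emph{relaxed} learner is compared only with hypotheses that meet a stricter one. Their strong learner takes exponential time. Their main theorem gives polynomial-time learners for linear and logistic predictors, but these are relaxed, and the gap is wide. If the regulator sets $\alpha=\gamma=0.01$, the benchmark contains only predictors whose violation rate and slack add up to at most $0.0001$.

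\subsection{This Work: Strong PACF Learning}

We show when this gap can be closed efficiently.

\paragraph{Problem setting.}
The learner sees i.i.d.\ examples from a distribution $\D$ over $\X\times\{0,1\}$ and can evaluate a metric $d:\X^2\to[0,1]$. A \emph{predictor} is a function $h:\X\to[0,1]$. Its error and its fairness loss are
\[
\err(h)=\E_{(x,y)\sim\D}|h(x)-y|,\qquad
\LF_\gamma(h)=\Pr_{x,z\sim\D}\big[\,|h(x)-h(z)|>d(x,z)+\gamma\,\big].
\]
It is \emph{$(\alpha,\gamma)$-fair} if $\LF_\gamma(h)\le\alpha$, and $H^{\alpha,\gamma}$ denotes the $(\alpha,\gamma)$-fair members of a class $H$.

\begin{definition}[following \cite{RY}]
Let $\alpha,\gamma,\epsilon,\delta\in(0,1)$. A learner \emph{competes with} a set $F$ of predictors if, with probability at least $1-\delta$, its output $h$ is $(\alpha,\gamma)$-fair and satisfies $\err(h)\le\inf_{f\in F}\err(f)+\epsilon$. It \emph{PACF-learns $H$ with ratio $\kappa$} if, for every $\D$ and $d$ and all tolerances $\ea\in(0,\alpha]$ and $\eg\in(0,\gamma]$, it competes with $H^{\kappa\alpha-\ea,\,\gamma-\eg}$. It is \emph{strong} if $\kappa=1$.
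\end{definition}

We write $\poly$ for a polynomial in $1/\epsilon$, $1/\ea$, $1/\eg$ and $\log(1/\delta)$. The classes of linear and logistic predictors are defined on the unit ball of a Hilbert space by
\[
\Hlin=\Big\{x\mapsto\tfrac{1+\ip wx}{2}:\|w\|\le1\Big\},\qquad
\Hlog=\big\{x\mapsto\phi_\ell(\ip wx):\|w\|\le1,\ \ell\in[0,L]\big\},
\]
where $\phi_\ell(z)=1/(1+e^{-4\ell z})$. For constant $L$ and any $\gamma^\star$, the learners of \cite{RY} run in time $\poly$ and compete with
\begin{equation}\label{eq:old}
H^{\alpha\gamma-\gamma^\star-\ea,\ \gamma^\star-\eg}.
\end{equation}

\paragraph{Organization.}
Sections \ref{sec:i-alg} to \ref{sec:i-hard} state our results and sketch the ideas, and Section~\ref{sec:related} discusses earlier work. Sections \ref{sec:gen} to \ref{sec:hard} contain the proofs. Section~\ref{sec:concl} lists what remains open.

\subsection{Efficient Fair Learning}\label{sec:i-alg}

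Our main result is the following.

\begin{theorem}\label{thm:main}
Let $H$ be $\Hlin$, or $\Hlog$ for a constant $L>0$.
\begin{enumerate}
\item $H$ is strongly PACF learnable from $\poly$ examples in time
\[
\exp\left(O\left(\min\Big\{\frac{\alpha}{\ea^2}\log\frac2{\eg},\ \frac1{\eg^2}\Big\}\cdot\log\frac{2\alpha}{\ea}\right)\right)\cdot\poly .
\]
In particular, the time is $\poly$ if $\ea$ is a constant, and also if $\eg$ is a constant.
\item For every constant $C\ge1$, and with no restriction on the tolerances, $H$ is PACF learnable with ratio $\min\{1,C\eg\}$ in time $\poly$.
\end{enumerate}
\end{theorem}

For example, competing with $H^{0.99\alpha,\,0.99\gamma}$ takes time $\exp(O(\min\{\alpha^{-1}\log(2/\gamma),\gamma^{-2}\}))\cdot\poly$.

The second item contains the guarantee \eqref{eq:old} already for $C=1$. Indeed, if \eqref{eq:old} is nonempty then $\gamma-\gamma^\star\ge\ea$. We may then use $\gamma-\gamma^\star$ as our slack tolerance, and $\alpha(\gamma-\gamma^\star)\ge\alpha\gamma-\gamma^\star$.

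The bound for constant $\ea$ does not depend on the hypotheses being linear. An \emph{agnostic learner} for $H$ is an algorithm that, with probability $1-\delta$, returns a predictor of error at most $\inf_{f\in H}\err(f)+\epsilon$. It may be improper, and it ignores fairness.

\begin{theorem}\label{thm:general}
Let $H$ be any class of predictors with an agnostic learner $A$. Using $\poly$ calls to $A$ with accuracy $1/\poly$, and $\poly$ further examples,
\begin{enumerate}
\item $H$ is strongly PACF learnable in additional time $(2/\eg)^{O((\alpha/\ea^2)\log(2\alpha/\ea))}\cdot\poly$;
\item $H$ is PACF learnable with ratio $\eg$ in additional time $\poly$.
\end{enumerate}
Every call is on a distribution with the same marginal on $\X$ as $\D$.
\end{theorem}

Rothblum and Yona asked for efficient fair learners that stay accurate when the data are separated by a small margin. The next corollary provides them. If the labels are given by a halfspace in $\R^k$, linear programming finds the required $g$ in polynomial time, whatever the margin~\cite{BEHW}.

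\begin{corollary}\label{cor:margin}
Given a predictor $g$ with $\E\big|g(x)-\E[y\mid x]\big|\le\epsilon/7$, both items of Theorem~\ref{thm:general} hold for the class $H$ of \emph{all} predictors, with no agnostic learner and with unlabeled examples only.
\end{corollary}

\paragraph{Algorithm overview.}
We separate the hypothesis class from the fairness constraint. The error is linear in the predictor, with an unknown cost for each individual. The agnostic learner is used only to build a substitute for these costs. Given the costs, we treat the predictions on the sample as free variables and look for a cheap assignment that violates few pairs. This problem is not convex, and we solve it in two ways. The first guesses the values of the best predictor on a few individuals, which linearizes the count of violations. The second guesses a coarse approximation of the best predictor, and uses it only to decide which pairs may be violated. In both cases a linear program then does the optimization, so the guessing can be coarse even when $\epsilon$ is tiny.

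\subsection{Generalization}

An assignment found in this way is only a table of values on the sample, and uniform convergence says nothing about it. We show that \emph{every} such table can be converted in polynomial time into a predictor whose fairness loss and cost on the population are nearly as small as those of the table on the sample (Theorem~\ref{thm:extend}). The slack $\gamma$ does not increase, and the sample size does not depend on the metric or on any hypothesis class. The conversion rewrites the table one small block at a time, using rules with short descriptions.

\subsection{Hardness of Strong PACF Learning}\label{sec:i-hard}

Theorem~\ref{thm:main} does not give a strong learner that is polynomial in both tolerances at once. The next theorem shows that none is likely to exist. In it, learners may be improper, and ``polynomial'' means polynomial in all the parameters and in the dimension.

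\emph{Almost-ETH}~\cite{Man} states that 3SAT on $n$ variables cannot be solved in time $O(2^{n^{1-\theta}})$ for any $\theta>0$. We assume it for randomized algorithms. We let $H_\infty$ be the class of predictors $x\mapsto(1+\ip wx)/2$ with $\|w\|_\infty\le1$, on the $\ell_1$ unit ball of $\R^k$. It has a polynomial-time agnostic learner: take for $w$ the signs of the empirical mean of $(2y-1)x$.

\begin{theorem}\label{thm:hard}
Let $H$ be $\Hlin$, or $\Hlog$ for a constant $L>0$.
\begin{enumerate}
\item Unless $\mathrm{NP}=\mathrm{RP}$, $H$ has no polynomial-time strong PACF learner.
\item Under Almost-ETH there is a constant $\nu>0$ such that, for every $\theta\in(0,1)$, no learner competes with $H^{(1-\nu)\alpha,0}$ in time $\exp\big((\alpha^{-1}+\gamma^{-2})^{1-\theta}\big)$ times a polynomial.
\item Under Almost-ETH, for every $\theta\in(0,1)$, no polynomial-time learner competes with $H^{\kappa\alpha,0}$ for $\kappa=2^{-(\log(1/\gamma))^{1-\theta}}$.
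\item Assume the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$. For every fixed $\gamma<2^{-11}$, no polynomial-time learner competes with $H_\infty^{\kappa\alpha,0}$ for $\kappa=2^{11}\gamma$.\footnote{A proof of the Unique Games Conjecture has been announced~\cite{UGT}. We keep it as a hypothesis.}
\end{enumerate}
\end{theorem}

By item 2, neither of the powers $\alpha^{-1}$ and $\gamma^{-2}$ in our running time can be lowered when the tolerances are small constant fractions of $\alpha$ and $\gamma$. By item 4, the ratio in Theorem~\ref{thm:general}(2) is optimal up to a constant factor at $\eg=\gamma$. In particular, Theorem~\ref{thm:main}(2) does not extend to all learnable classes.

\subsection{Further Related Work}\label{sec:related}

The closest later works also give reductions to unconstrained learning. Jung \emph{et al.}~\cite{JKNRSW} minimize error subject to a budget on the total amount by which pairwise constraints exceed a slack. This is a convex constraint, like the one in \cite{RY}. The linear program behind Theorem~\ref{thm:general}(2) is of the same kind, and we do not claim that idea as new. Bechavod, Jung and Wu~\cite{BJW} obtain PACF guarantees from online learning with an auditor, against policies that violate no observed pair at a smaller slack. Kim, Reingold and Rothblum~\cite{KRR} study a different relaxation, and also post-process the predictions of a fixed set of individuals. We know of no earlier efficient strong PACF learner for these classes. The hardness result of \cite{RY} concerns perfect fairness and does not apply to $\alpha>0$.

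Our proofs borrow from several areas. Rewriting a solution block by block against a sample is due to Goldreich, Goldwasser and Ron~\cite{GGR}, and we combine it with sample compression~\cite{LW}. Proposition~\ref{prop:dense} uses the exhaustive sampling of Arora, Karger and Karpinski~\cite{AKK} and a form of pipage rounding~\cite{AS}. Section~\ref{sec:glm} uses the perceptron analysis~\cite{Nov}. Its guessing strategies parallel those of Ben-David and Simon~\cite{BS} and Diakonikolas, Kane and Manurangsi~\cite{DKM} for halfspaces with a margin. Section~\ref{sec:reduction} follows the boosting arguments for multicalibration and loss outcome indistinguishability~\cite{HKRR,GHKRW}, with relabeling as in \cite{Fel}. Hu \emph{et al.}~\cite{HLRY} apply such ideas to group constraints. The problem in Section~\ref{sec:hard} is a relative of matching interdiction~\cite{Zen}, and reducing from densest subgraph to interdiction follows Chestnut and Zenklusen~\cite{CZ}.

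\section{Generalization without a Hypothesis Class}\label{sec:gen}

\subsection{Preliminaries}

We assume that $\X$ is totally ordered, for instance lexicographically. Comparisons, inner products, and evaluations of $d$ and of the predictors returned by $A$ count as single steps, and all numbers are rationals of polynomial length. All functions are measurable. The algorithms use the symmetry of $d$, but not the triangle inequality. We write $a_+=\max\{a,0\}$ and $\ip fg=\E_x[f(x)g(x)]$.

For a \emph{cost function} $c:\X\to[-1,1]$ let $\cost(h)=\ip ch$. For a sample $S=(x_1,\dots,x_n)$, let $V$ be its set of distinct points and $p$ its empirical distribution. We also write $p$ for the product distribution on $V^2$. An \emph{assignment} is a map $u:V\to[0,1]$. Put
\begin{gather*}
\chi(x,a;z,b)=\mathbf 1\big[\,|a-b|>d(x,z)+\gamma\,\big],\\
\hLF_\gamma(u)=\sum_{x,z\in V}p_xp_z\,\chi(x,u(x);z,u(z)),\qquad
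\hcost(u)=\sum_{x\in V}p_x\,c(x)u(x).
\end{gather*}
For a fixed predictor, replacing one sample point changes each of these two quantities by at most $2/n$. By McDiarmid's inequality, each deviates from its mean by more than $t$ in a given direction with probability at most $e^{-nt^2/2}$.

\subsection{Extending an Assignment to the Population}

\begin{theorem}\label{thm:extend}
Fix a cost function $c$ and $\gamma,\eta,\delta\in(0,1)$. There is an expected polynomial-time procedure that maps $(S,u)$ to a predictor $h$, and a bound $n_0$ polynomial in $1/\eta$, $\log(1/\gamma)$ and $\log(1/\delta)$, with the following property. If $n\ge n_0$, then with probability at least $1-\delta$ over $S$, simultaneously for all assignments $u$,
\[
\LF_\gamma(h)\le\hLF_\gamma(u)+\eta\qquad\text{and}\qquad\cost(h)\le\hcost(u)+\eta .
\]
The value $h(x)$ is computable from $x$ and $c(x)$ in time polynomial in $n$ and $1/\gamma$.
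\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:extend}]
Let $K=\lceil26/\eta\rceil$, $q=\lceil K/\gamma\rceil$ and $Q=\{0,1/q,\dots,1\}$. Put $u_0=\lfloor q(1-1/K)u\rfloor/q$. If $|u(x)-u(z)|\le d(x,z)+\gamma$, then
\[
|u_0(x)-u_0(z)|\le(1-1/K)(d(x,z)+\gamma)+1/q\le d(x,z)+\gamma .
\]
Hence $\hLF_\gamma(u_0)\le\hLF_\gamma(u)$. Also $\hcost(u_0)\le\hcost(u)+2/K$.

Sort $S$, and call the points in positions $\lceil jn/K^2\rceil$, for $1\le j<K^2$, \emph{markers}. They divide the rest of $\X$ into $K^2$ open intervals, some possibly empty, which we call \emph{cells}. Each cell has $p$-mass at most $1/K^2$. Group the cells into \emph{blocks} $B_1,\dots,B_K$ of $K$ cells each, so that $p(B_k)\le1/K$. We set $h=u_0$ on the markers and define $h$ on one block at a time. Let $u_k:V\to Q$ agree with $h$ on $B_1,\dots,B_k$ and with $u_0$ elsewhere.

To treat $B_k$, draw $s=\lceil K^2\ln(4n(q+1))\rceil$ \emph{anchors} $z_1,\dots,z_s$ from $p$, and define
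\[
v(x,a)=\sum_{z\in V}p_z\,\chi(x,a;z,u_{k-1}(z)),\qquad
\tilde v(x,a)=\frac1s\sum_{i=1}^s\chi(x,a;z_i,u_{k-1}(z_i)).
\]
By Hoeffding's inequality and a union bound, $|\tilde v-v|\le1/K$ on all of $V\times Q$ with probability at least $1/2$. We redraw until this holds.

A \emph{rule} gives each cell of $B_k$ a multiplier in $\{0,1/K,\dots,1\}$. For $x\in\X$ in a cell with multiplier $\lambda$, it predicts the smallest $r(x)\in Q$ that minimizes $(1-\lambda)\tilde v(x,a)+\lambda c(x)a$ over $a\in Q$. For $x\in V\cap B_k$ let
\[
a_x=\tilde v(x,r(x))-\tilde v(x,u_0(x)),\qquad b_x=c(x)(r(x)-u_0(x)),
\]
and let $\bar a=\sum_{x\in V\cap B_k}p_xa_x$ and $\bar b=\sum_{x\in V\cap B_k}p_xb_x$.

\begin{claim}\label{cl:rule}
A rule with $\bar a\le3/K^2$ and $\bar b\le2/K^2$ can be found in polynomial time.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:rule}]
Start with all multipliers equal to $0$. Visit the cells cyclically, raising one multiplier by $1/K$ at each step, until all equal $1$. At every step all multipliers are within $1/K$ of a common $\lambda\in[0,1]$. A point with multiplier $\lambda'$ satisfies $(1-\lambda')a_x+\lambda'b_x\le0$, and $|a_x|,|b_x|\le1$. So $(1-\lambda)\bar a+\lambda\bar b\le(2/K)\,p(B_k)$, and therefore $\min\{\bar a,\bar b\}\le2/K^2$.

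The last rule has $\bar b\le0$. Take the first rule with $\bar b\le2/K^2$. If it is the initial rule, then $\bar a\le0$. Otherwise its predecessor has $\bar a\le2/K^2$, and changing one cell changes $\bar a$ by at most $1/K^2$.
\end{proof}

Define $h$ on $B_k$ by this rule, and compare $\hLF_\gamma(u_k)$ with $\hLF_\gamma(u_{k-1})$. Pairs inside $B_k$ add at most $1/K^2$. Pairs with exactly one point in $B_k$ add at most
\[
2\sum_{x\in V\cap B_k}p_x\big(v(x,r(x))-v(x,u_0(x))+p(B_k)\big)\le2\sum_{x\in V\cap B_k}p_x\Big(a_x+\frac3K\Big)\le\frac{12}{K^2}.
\]
Summing over the blocks gives
\begin{equation}\label{eq:emp}
\hLF_\gamma(h)\le\hLF_\gamma(u)+13/K,\qquad\hcost(h)\le\hcost(u)+4/K .
\end{equation}
Both increments are at most $\eta/2$.

It remains to pass to the population. The predictor $h$ is determined by a \emph{description}: the sample indices of $\ell=K^2-1+Ks$ markers and anchors, a value in $Q$ for each, and $K^2$ multipliers. The number of descriptions is at most
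\[
(n(q+1))^\ell(K+1)^{K^2}=\exp\big(O(K^3\log^2(nq))\big).
\]
Fix a description and condition on the points at its indices. This fixes a predictor $h$ (take $h=0$ if the markers are out of order or have inconsistent values), and the other points remain i.i.d. At most a $(2\ell+1)/n$ fraction of the index pairs are diagonal or involve a fixed index. So the conditional means of $\hLF_\gamma(h)$ and $\hcost(h)$ are within $(2\ell+1)/n$ of $\LF_\gamma(h)$ and $\cost(h)$. Each falls more than $\eta/4$ below its mean with probability at most $e^{-n\eta^2/32}$. For a suitable polynomial $n_0$ we have $(2\ell+1)/n\le\eta/4$, and the union bound over descriptions is at most $\delta$. Together with \eqref{eq:emp} this proves the theorem.
\end{proof}

Limiting each block to $O(\log(K/\delta))$ redraws makes the running time worst-case, at the price of a further failure probability $\delta$.

\section{From Agnostic Learning to Fair Learning}\label{sec:reduction}

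From here on we write $\sigma=\eg$. We reduce PACF learning to the following finite problem.

\begin{definition}
A \emph{$(\beta',\beta)$-solver} for $H$ receives $S$ and the values of $c$ on $S$, and always outputs an assignment $u$ with $\hLF_\gamma(u)\le\beta$. For every $f\in H$ with $\hLF_{\gamma-\sigma}(f)\le\beta'$, it achieves $\hcost(u)\le\hcost(f)$ with probability at least $1/2$.
\end{definition}

\begin{proposition}\label{prop:reduce}
Let $\kappa\in(0,1]$, $\eta=\min\{\epsilon/7,\ea/4\}$, $\beta=\alpha-\eta$ and $\beta'=\kappa\beta-\ea/2$. Given an agnostic learner and a $(\beta',\beta)$-solver for $H$, one can PACF-learn $H$ with ratio $\kappa$. The reduction makes $O(\eta^{-2})$ calls to the agnostic learner with accuracy $\eta/2$, all with the marginal of $\D$. It makes $\poly$ calls to the solver on samples of size $\poly$, and uses $\poly$ further time and examples.
\end{proposition}

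\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
Fix $f\in H^{\kappa\alpha-\ea,\gamma-\sigma}$ whose error is within $\eta$ of the infimum over this set. (If the set is empty, ignore the statements about $f$; fairness and termination do not depend on them.) Every randomized step below is run on fresh examples, with failure probability a small constant times $\delta\eta^2$, and we assume that none fails.

\begin{claim}\label{cl:post}
Given a cost function $c$ and unlabeled examples, we can find an $(\alpha,\gamma)$-fair predictor $h$ with $\ip c{h-f}\le2\eta$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:post}]
Draw a sample of polynomial size. By McDiarmid's inequality, $\hcost(f)\le\cost(f)+\eta$ and $\hLF_{\gamma-\sigma}(f)\le\kappa\alpha-\ea+\eta\le\beta'$. Run the solver logarithmically many times and keep the cheapest assignment $u$. Then $\hcost(u)\le\hcost(f)$ and $\hLF_\gamma(u)\le\alpha-\eta$. Apply Theorem~\ref{thm:extend}.
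\end{proof}

Let $c^*(x)=\E[1-2y\mid x]$, so that $\err(h)=\E[y]+\ip{c^*}h$ for every predictor $h$. Start with $c_1=0$, and in round $t$ do the following.
\begin{enumerate}
\item Obtain $h_t$ from Claim~\ref{cl:post} with $c=c_t$.
\item Replace the label of each example $(x,y)$ by a random bit $y'$ with $\E[1-2y'\mid x,y]=(1-2y-c_t(x))/2$, and run the agnostic learner with accuracy $\eta/2$. Its output $g_t$ satisfies $\ip{c^*-c_t}{g_t-f}\le\eta$.
\item Estimate $\Gamma_t=\ip{c^*-c_t}{h_t-g_t}$ to within $\eta$ from labeled examples. If the estimate is at most $2\eta$, output $h_t$. Otherwise let $c_{t+1}$ be $c_t+\eta(h_t-g_t)$, clipped to $[-1,1]$.
\end{enumerate}
An update occurs only if $\Gamma_t>\eta$. Clipping does not increase the distance to $c^*$, so then
\[
\|c^*-c_{t+1}\|^2\le\|c^*-c_t\|^2-2\eta\Gamma_t+\eta^2<\|c^*-c_t\|^2-\eta^2 .
\]
Thus there are at most $\eta^{-2}$ updates. The output is $(\alpha,\gamma)$-fair, and
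\[
\err(h_t)-\err(f)=\ip{c_t}{h_t-f}+\Gamma_t+\ip{c^*-c_t}{g_t-f}\le2\eta+3\eta+\eta .
\]
So its error is within $7\eta\le\epsilon$ of the infimum. To evaluate $h_t$ at $x$ in time $\poly$, compute $c_1(x),h_1(x),g_1(x),c_2(x),\dots$ in order.
\end{proof}

\section{Efficient Strong PACF Learnability}\label{sec:solvers}

We now construct the solvers. Each one produces a list of assignments with $\hLF_\gamma\le\beta$, adds a constant assignment to it, and returns the cheapest. Throughout, $f$ is a fixed hypothesis with $\hLF_{\gamma-\sigma}(f)\le\beta'$. For $0\le\beta'<\beta$ we write
\[
\zeta=\beta-\beta',\qquad\rho=\zeta/\beta .
\]
Running times in this section omit factors polynomial in $n$, $1/\sigma$ and $1/\zeta$.

\subsection{Arbitrary Predictors}

\begin{proposition}\label{prop:dense}
The class of all predictors has a $(\beta',\beta)$-solver with running time $(2/\sigma)^{O(\log(2/\rho)/(\rho\zeta))}$.
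\end{proposition}

The number of values that we guess must not grow with $n$ or with $1/\sigma$. For this we use the following estimate.

\begin{lemma}\label{lem:chain}
Let $\mathcal A$ be a family of subsets of $V$ that is totally ordered by inclusion, let $\tilde p$ be the empirical distribution of $s$ independent draws from $p$, and let $t\in(0,1]$. Then
\[
\E\max_{A\in\mathcal A}\big(p(A)-(1+t)\tilde p(A)\big)_+\le\frac4{ts}\Big(1+\ln\frac5{t^2}\Big).
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Fix $y>0$. For an integer $j\ge0$, let $A_j$ be the smallest member with $m_j:=s\,p(A_j)>(1+t)j+sy$, if there is one. If the maximum exceeds $y$, then some $A_j$ contains at most $j$ draws. We have $(m_j-j)/m_j\ge t/2$ and $m_j-j\ge tj+sy$. By the Chernoff bound, the maximum exceeds $y$ with probability at most
\[
\sum_j e^{-(m_j-j)^2/(2m_j)}\le\sum_{j\ge0}e^{-t(tj+sy)/4}\le\frac5{t^2}\,e^{-tsy/4}.
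\]
Integrate the minimum of this bound and $1$ over $y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Let $q=\lceil1/\sigma\rceil$ and $Q=\{0,1/q,\dots,1\}$. For uniform $\omega\in[0,1)$, the function $\lfloor qf+\omega\rfloor/q$ has mean $f$, and for every $\omega$ it changes each difference $f(x)-f(z)$ by at most $\sigma$. Choosing an $\omega$ that does not increase the cost, we may assume that $f$ takes values in $Q$ and $\hLF_\gamma(f)\le\beta'$.

A \emph{fractional assignment} $\mu$ gives each $x\in V$ a distribution $\mu_x$ on $Q$. Extend $\hcost$ linearly, and put
\[
v_\mu(x,a)=\sum_{z,b}p_z\mu_z(b)\chi(x,a;z,b),\qquad
B(\mu)=\sum_{x\ne z}p_xp_z\sum_{a,b}\mu_x(a)\mu_z(b)\chi(x,a;z,b).
\]
If every $\mu_x$ is a point mass, then $B(\mu)$ is the empirical fairness loss. Call $x$ \emph{heavy} if $p_x>\zeta/12$.

\begin{claim}\label{cl:round}
If $\mu_x$ is a point mass for every heavy $x$, we can find in polynomial time an assignment $u$ with $\hcost(u)\le\hcost(\mu)$ and $\hLF_\gamma(u)\le B(\mu)+\zeta/4$.
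\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:round}]
Let $\Psi(\mu)=B(\mu)+\sum_xp_x^2(1-\|\mu_x\|_2^2)$. Always $B\le\Psi$, and initially $\Psi\le B+\zeta/12$.

Suppose that $x\ne z$, that $a\ne a'$ lie in the support of $\mu_x$, and that $b\ne b'$ lie in the support of $\mu_z$. Move mass $y\lambda_1$ from $a'$ to $a$ and mass $y\lambda_2$ from $b'$ to $b$, where $(\lambda_1,\lambda_2)\ne0$ is chosen to keep the cost constant. The admissible $y$ form a bounded interval around $0$. On it $\Psi$ is a quadratic in $y$, with leading coefficient at most
\[
4p_xp_z|\lambda_1\lambda_2|-2p_x^2\lambda_1^2-2p_z^2\lambda_2^2\le0 .
\]
So one of the endpoints does not increase $\Psi$, and moving there shrinks a support. After at most $n(q+1)$ moves, at most one $\mu_x$ is not a point mass, and this $x$ is not heavy. Give it the cheapest value in its support. This raises $B$ by at most $2p_x\le\zeta/6$.
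\end{proof}

Let $t=\rho/4$ and $s=\lceil\frac{32}{t\zeta}(1+\ln\frac5{t^2})\rceil$, and draw $z_1,\dots,z_s$ from $p$. For every guess $g$ of values in $Q$ for these points and the heavy points, put $\tilde v(x,a)=\frac1s\sum_i\chi(x,a;z_i,g(z_i))$. Minimize $\hcost(\mu)$ over fractional assignments that agree with $g$ on the heavy points, and over variables $\xi_x\ge0$, subject to
\begin{align}
v_\mu(x,a)&\le(1+t)\tilde v(x,a)+\xi_x\qquad(x\in V,\ a\in Q),\label{eq:lp1}\\
\sum_xp_x\Big(\xi_x+(1+t)\sum_a\mu_x(a)\tilde v(x,a)\Big)&\le\beta'+3\zeta/4 .\label{eq:lp2}
\end{align}
This is a linear program. Every feasible solution has $B(\mu)\le\sum_{x,a}p_x\mu_x(a)v_\mu(x,a)\le\beta'+3\zeta/4$. Claim~\ref{cl:round} turns an optimal one into an assignment with $\hLF_\gamma\le\beta$, which we add to the list.

Now consider the guess $g=f$. Let $\mu$ consist of the point masses at the values of $f$, and take the least $\xi\ge0$ satisfying \eqref{eq:lp1}. For fixed $x$, the points $z$ with $\chi(x,a;z,f(z))=1$ form the disjoint union of
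\[
\{z:f(z)+d(x,z)+\gamma<a\}\qquad\text{and}\qquad\{z:f(z)-d(x,z)-\gamma>a\}.
\]
As $a$ varies, each of these runs through a totally ordered family. Two applications of Lemma~\ref{lem:chain} give $\E\,\xi_x\le\zeta/4$. So the left side of \eqref{eq:lp2} has mean at most $\zeta/4+(1+t)\beta'\le\beta'+\zeta/2$. By Markov's inequality, \eqref{eq:lp2} holds with probability at least $(\zeta/4)/\beta=\rho/4$. In that case the list contains an assignment of cost at most $\hcost(f)$. We repeat the draw $\lceil4/\rho\rceil$ times. Each draw involves at most $(q+1)^{s+12/\zeta}$ guesses.
\end{proof}

\subsection{Linear and Logistic Predictors}\label{sec:glm}

Every member of either class has the form $f(x)=\psi(\ip{w^*}x)$ with $\|w^*\|\le1$, for a known nondecreasing $L$-Lipschitz function $\psi:\R\to[0,1]$. For $\Hlog$ take $\psi=\phi_L$. For $\Hlin$ clip $(1+z)/2$ to $[0,1]$ and take $L=1/2$.

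Fix a precision $\theta>0$. For any vector $w$, let $g_w(x)$ be a rational within $\theta/2$ of $\psi(\ip wx)$. An \emph{update} $(x,s,j)$, with $x\in V$, $s=\pm1$ and $j$ a positive integer, replaces $w$ by $w+s\frac{j\theta}{2L}x$. It is \emph{correct} if $s(f(x)-g_w(x))\ge j\theta$. Let
\[
\Phi(w)=\big\lfloor4L^2\|w^*-w\|^2/\theta^2\big\rfloor,\qquad T=\lfloor4L^2/\theta^2\rfloor\ge\Phi(0).
\]

\begin{lemma}\label{lem:perc}
A correct update $(x,s,j)$ decreases $\Phi$ by at least $j$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:perc}]
We have $s(\psi(\ip{w^*}x)-\psi(\ip wx))\ge j\theta/2$, and hence $s\ip{w^*-w}x\ge\lambda:=j\theta/(2L)$. Since $\|x\|\le1$, the squared distance to $w^*$ drops by at least $2\lambda^2-\lambda^2$. So $\Phi$ drops by at least $j^2$.
\end{proof}

Define the \emph{excess} of $u$ on a pair by $e_u(x,z)=|u(x)-u(z)|-d(x,z)-(\gamma-\sigma)$. Then $\hLF_\gamma(u)=p(e_u>\sigma)$, while $p(e_f>0)\le\beta'$ and $e_f\le1$.

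\begin{proposition}\label{prop:walk}
$\Hlin$ and $\Hlog$ have a $(\beta',\beta)$-solver with running time $(16/\rho)^{256L^2/\sigma^2}$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:walk}]
Let $\theta=\sigma/8$. A \emph{run} starts at $w=0$ and lasts at most $T+1$ rounds. In each round, let $W=\{(x,z):e_{g_w}(x,z)>\sigma/2\}$ and define a distribution $\nu$ on pairs as follows.
\begin{enumerate}
\item[(a)] If $p(W)>\beta$, let $\nu$ be $p$ conditioned on $W$.
\item[(b)] Otherwise minimize $\hcost(u)$ over $u\in[0,1]^V$, subject to $u(x)-u(z)\le d(x,z)+\gamma$ for all $(x,z)\notin W$. As $W$ is symmetric, the minimizer $u$ has $\hLF_\gamma(u)\le\beta$, and we add it to the list. Let $\nu$ be proportional to optimal dual multipliers of the pair constraints. If these all vanish, end the run.
\end{enumerate}
Draw a pair from $\nu$, a uniform endpoint $x$ of it, a uniform sign $s$, and $j\ge1$ with probability $2^{-j}$. If $j>T$ end the run. Otherwise apply the update $(x,s,j)$.

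Call the round \emph{successful} if it is in case (b) and $\hcost(u)\le\hcost(f)$. For a pair, let $\Delta$ be the larger value of $|f-g_w|$ at its two endpoints, so that $|e_f-e_{g_w}|\le2\Delta$. We claim that in an unsuccessful round,
\begin{equation}\label{eq:progress}
\Pr_\nu[\Delta\ge j\theta]\ge\rho\,2^{-j}\qquad\text{for some }j\ge1 .
\end{equation}
In case (a), $e_f\le0$ with probability at least $1-\beta'/\beta=\rho$. On such pairs $\Delta>\sigma/4$, so $j=1$ works. In case (b), duality gives, for the unnormalized multipliers $\lambda_{xz}\ge0$,
\[
\hcost(f)+\sum_{(x,z)\notin W}\lambda_{xz}\big(f(x)-f(z)-d(x,z)-\gamma\big)\ge\hcost(u)>\hcost(f).
\]
So the multipliers do not all vanish, and $\E_\nu e_f>\sigma$. Since $e_{g_w}\le\sigma/2$ outside $W$, we get $\E_\nu\Delta>2\theta$. Therefore $\sum_{j\ge1}\Pr_\nu[\Delta\ge j\theta]=\E_\nu\lfloor\Delta/\theta\rfloor>1$, which implies \eqref{eq:progress}.

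By \eqref{eq:progress} and Lemma~\ref{lem:perc}, for every unsuccessful round there is a $j\ge1$ such that $\Phi$ drops by at least $j$ with probability at least $\rho4^{-j}/4\ge(\rho/16)^j$. This $j$ is at most $\Phi(w)$, because $\Phi\ge0$. By induction on $\Phi(w)\le T$, a run at $w$ has a successful round among its next $\Phi(w)+1$ rounds with probability at least $(\rho/16)^{\Phi(w)}$. So $\lceil(16/\rho)^T\rceil$ independent runs suffice.
\end{proof}

Finally, we give two solvers that run in polynomial time for all tolerances.

\begin{proposition}\label{prop:relaxed}
The class of all predictors has a polynomial-time $(\sigma\beta,\beta)$-solver. For every $\tau\ge\sigma$, $\Hlin$ and $\Hlog$ have a $(\sigma\beta/\tau,\beta)$-solver that solves at most $(2n+1)^{64L^2/\tau^2}$ linear programs of polynomial size.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:relaxed}]
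For $W\subseteq V^2$ with $p(W)\le\beta$, consider the linear program that minimizes $\hcost(u)$ over $u\in[0,1]^V$ subject to
\begin{equation}\label{eq:hinge}
\sum_{(x,z)\notin W}p_xp_z\,e_u(x,z)_+\le\sigma\big(\beta-p(W)\big).
\end{equation}
By Markov's inequality, every feasible $u$ has $\hLF_\gamma(u)\le\beta$. For the first statement take $W=\emptyset$. Then $f$ is feasible, because $e_f\le1$ and $p(e_f>0)\le\sigma\beta$.

For the second, let $\theta=\tau/4$. Enumerate all $w$ reachable from $0$ by at most $T$ updates with $j=1$. For each, let $W=\{e_{g_w}>\tau/2\}$, and solve the program if $p(W)\le\beta$. By Lemma~\ref{lem:perc}, one of these $w$ admits no correct update, so $|f-g_w|<\tau/4$ on $V$. For this $w$ we have $e_f>0$ on $W$ and $e_f\le\tau$ outside $W$. Hence $p(W)\le\sigma\beta/\tau\le\beta$, and for $u=f$ the left side of \eqref{eq:hinge} is at most $\tau(\sigma\beta/\tau-p(W))\le\sigma(\beta-p(W))$. So $f$ is feasible.
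\end{proof}

\subsection{Proofs of the Learning Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Proposition~\ref{prop:reduce}. For item 1 take $\kappa=1$, so that $\zeta=\ea/2$ and $\rho\ge\ea/(2\alpha)$, and use Proposition~\ref{prop:dense}. For item 2 take $\kappa=\sigma$ and use the first solver of Proposition~\ref{prop:relaxed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both classes have polynomial-time agnostic learners. For $\Hlin$ the error equals $\frac12-\frac12\ip w{\E[(2y-1)x]}$, so it suffices to normalize the empirical mean of $(2y-1)x$. For $\Hlog$ we may assume $L\ge3$. Shalev-Shwartz, Shamir and Sridharan~\cite{SSS} give an agnostic learner for this class under the absolute loss, with time and sample size polynomial in $\exp(L\log(L/\epsilon))$ and $\log(1/\delta)$. Clipping its output to $[0,1]$ does not increase the error.

For item 1, apply Proposition~\ref{prop:reduce} with $\kappa=1$ and the faster of the solvers in Propositions \ref{prop:dense} and~\ref{prop:walk}. For item 2, use Proposition~\ref{prop:relaxed} with $\tau=\max\{\sigma,1/C\}$. Then $\kappa=\sigma/\tau=\min\{1,C\sigma\}$, and the number of linear programs is at most $(2n+1)^{64L^2C^2}$.
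\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Apply Claim~\ref{cl:post} once, with $c=1-2g$ and the solvers used for Theorem~\ref{thm:general}. Since $\E|c-c^*|\le2\epsilon/7$, we get $\err(h)-\err(f)\le2\eta+2\epsilon/7\le\epsilon-\eta$.
\end{proof}

\section{Intractability of Strong PACF Learning}\label{sec:hard}

All four parts of Theorem~\ref{thm:hard} go through one combinatorial problem. A \emph{covering instance} is a finite set $Y=P\sqcup N$, with a positive integer \emph{size} $m_x$ and \emph{price} $\pi_x$ for each $x\in Y$, and a \emph{demand} $r_{xz}\in[0,2]$ for each $(x,z)\in P\times N$. Unless specified, sizes and prices are $1$ and demands are $0$. A \emph{solution} is a map $u:Y\to[0,\infty)$, and $\price(u)=\sum_x\pi_xu(x)$. A pair is \emph{unmet} if $u(x)+u(z)<r_{xz}$. The \emph{penalty} of $u$ is the sum of $m_xm_z$ over the unmet pairs. Let $\Pi=\sum_x\pi_x$.

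Identify $Y$ with the standard basis of $\R^{|Y|}$, and let $o$ be the origin. Choose a scale $D\in(0,1/4]$ such that every function with $f(o)=1/2$ and $|f(x)-1/2|\le2D$ on $Y$ is realized by the class. For $H_\infty$ we can take $D=1/4$. For $\Hlin$ and $\Hlog$ we can take $D=\Theta(|Y|^{-1/2})$: the coordinates of $w$ can be chosen freely in $[-|Y|^{-1/2},|Y|^{-1/2}]$, and $\phi_L(z)-\frac12\ge z(\phi_L(1)-\frac12)$ on $[0,1]$ by concavity.

\begin{lemma}\label{lem:embed}
Let $0<k\le b$ and $M=\lfloor b\rfloor+1+\sum_{x\in Y}m_x$. Suppose that some solution $u^*:Y\to[0,2]$ has penalty at most $k$. Take a learner that competes with $H^{(k/b)\alpha,0}$. One call to it, with $\alpha=2b/M^2$ and $\epsilon=\gamma/M$, yields with probability $1-\delta$ a solution $u$ of penalty at most $b$ with
\[
\price(u)\le\price(u^*)+2\Pi\gamma/D .
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:embed}]
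Let $m_o=\lfloor b\rfloor+1$, and give each $x\in Y\cup\{o\}$ probability $m_x/M$. Let $s_x=1$ on $P$ and $s_x=-1$ on $N$. Draw the labels so that
\[
\E[2y-1\mid x]=\frac{s_x\pi_x}{\Pi m_x}\quad(x\in Y),\qquad
\E[2y-1\mid o]=-\frac{\sum_{x\in Y}s_x\pi_x}{\Pi m_o}.
\]
Then every predictor $h$ satisfies
\begin{equation}\label{eq:err}
\err(h)=\frac12-\frac1{M\Pi}\sum_{x\in Y}\pi_xs_x\big(h(x)-h(o)\big).
\end{equation}
Set $d(o,x)=2D$ for $x\in Y$, and $d(x,z)=d(z,x)=(4-r_{xz})D$ for $(x,z)\in P\times N$. All other distinct points are at distance $4D$. The nonzero distances lie in $[2D,4D]$, so $d$ is a metric.

The class contains an $f$ with $f(o)=\frac12$ and $f(x)=\frac12+s_xD(2-u^*(x))$. With slack $0$ it violates exactly the unmet pairs of $u^*$, so $\LF_0(f)\le2k/M^2=(k/b)\alpha$. Hence the learner's output $h$ is $(\alpha,\gamma)$-fair and has $\err(h)\le\err(f)+\epsilon$. Define $u$ by
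\[
s_x\big(h(x)-h(o)\big)=D(2-u(x))+\gamma .
\]
A violation between $o$ and any $x$ would contribute $2m_om_x/M^2>\alpha$. So there is none, and $u\ge0$. If $(x,z)$ is unmet, then $h(x)-h(z)=D(4-u(x)-u(z))+2\gamma>d(x,z)+\gamma$. So the penalty is at most $\alpha M^2/2=b$. Finally, by \eqref{eq:err},
\[
\frac{D(\price(u)-\price(u^*))-\gamma\Pi}{M\Pi}=\err(h)-\err(f)\le\frac\gamma M .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Each reduction runs the learner as in Lemma~\ref{lem:embed} with $\delta=1/4$, and accepts if it obtains a solution that meets the penalty and price bounds promised for a yes-instance. We show that a no-instance has no such solution, so the error is one-sided. A point is \emph{large} if its size is $\lfloor b\rfloor+1$. A solution of penalty at most $b$ meets every pair that contains a large point.

\paragraph{Items 1 and 2.}
Let $G$ be a graph on $\{1,\dots,n\}$, let $k\le n$, and let $0<j\le k$. Each vertex $v$ gives points $x_v\in P$ and $z_v\in N$, with demand $2$ on $(x_v,z_v)$. Each edge $\{v,v'\}$ with $v<v'$ gives demand $1$ on $(x_v,z_{v'})$. Given an independent set of size $k$, let $u^*$ be $0$ on its points and $1$ elsewhere. This has penalty $k$ and price $2(n-k)$. With $b=k+j$ and $\gamma=jD/(4n)$, the lemma yields penalty at most $k+j$ and price at most $2(n-k)+j$.

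Conversely, take any solution within these bounds. Let $U$ be the set of vertices and $F$ the set of edges whose pairs are unmet, and write $|U|=k+i$. Then $|F|\le j-i$, and in particular $i\le j$. Let $J$ be a maximal matching in $G[U]$ with the edges of $F$ removed. The price is at least $2(n-|U|)+|J|$, so $|J|\le2i+j$. Remove from $U$ the vertices of $J$ and one endpoint of each edge of $F$. What remains is an independent set of size at least
\[
k+i-2(2i+j)-(j-i)=k-2i-3j\ge k-5j .
\]
For item 1, take $j=1/6$, $\ea=(1-k/b)\alpha$ and $\eg=\gamma$. All parameters are inverse-polynomial, and the reduction decides whether $G$ has an independent set of size $k$.

For item 2, Almost-ETH and Dinur's PCP theorem~\cite{Din} give a constant $\nu_0>0$ with the following property (see \cite[Section 2]{Man}). For no $\theta>0$ can one distinguish, in time $O(2^{m^{1-\theta}})$, satisfiable 3CNF formulas with $m$ clauses from those in which at most $(1-\nu_0)m$ clauses can be satisfied. The standard reduction produces a graph with between $m$ and $3m$ vertices whose independence number is the maximum number of satisfied clauses. Take $k=m$, $j=\nu_0m/6$ and $1-\nu=k/b=1/(1+\nu_0/6)$. Then $k-5j>(1-\nu_0)m$, while $\alpha^{-1}$ and $\gamma^{-2}$ are both $\Theta(m)$.

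\paragraph{Item 3.}
Manurangsi~\cite[Theorem 1]{Man} shows by a deterministic reduction that, under Almost-ETH and for any $\theta'\in(0,1)$, no polynomial-time algorithm distinguishes $n$-vertex graphs with a $k$-clique from those in which every $k$ vertices span at most $2^{-(\log n)^{1-\theta'}}\binom k2$ edges.

Given such a graph, with edge set $E$ and $k\ge2$, let $\gamma=n^{-4}$, $R=\lceil1/\kappa\rceil$ and $b=Rk$. Each edge $e$ is a large point of $P$. Each vertex $v$ gives three points of price $n$: a point $x_v\in P$, a point $z'_v\in N$, and a large point $z_v\in N$. Put demand $1$ on $(x_v,z_v)$, on $(x_v,z_v')$, and on $(e,z_v)$ for $v\in e$. Given a $k$-clique $U$, let $u^*$ be $1$ on $z_v$ for $v\in U$, on $x_v$ for $v\notin U$, and on the edges not inside $U$, and $0$ elsewhere. Its penalty is $k$ and its price is $n^2+|E|-\binom k2$. The lemma loses $2\Pi\gamma/D=O(1/n)$ in price, which is less than $1$ for large $n$.

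Conversely, in a solution of penalty at most $b$ only pairs $(x_v,z'_v)$ can be unmet. Let $U$ be the set of these $v$, so $|U|\le Rk$. The pairs $(x_v,z_v)$ for $v\in U$ and $(x_v,z_v')$ for $v\notin U$ contribute at least $n^2$ to the price. The terms $\sum_eu(e)+n\sum_{v\notin U}u(z_v)$ contribute at least the number of edges not inside $U$, because all degrees are below $n$. So the price bound forces $U$ to span at least $\binom k2$ edges. By averaging, some $k$ of its vertices span at least $\binom k2/(2R^2)$ edges. For $\theta'=\theta/2$ and large $n$, this is impossible in a no-instance.

\paragraph{Item 4.}
Let $t=\lfloor1/(256\gamma)\rfloor\ge8$. By Svensson~\cite[Theorem 1.1]{Sve}, applied with error parameter $1/t$, the Unique Games Conjecture makes it NP-hard to distinguish two cases for an $n$-vertex directed acyclic graph. In the first, deleting some set $U$ of at most $2n/t$ vertices leaves no path with $t$ vertices. In the second, every set of at least $n/t$ vertices contains a path with $n^{1-1/t}$ vertices.

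Let $k=2n/t$ and $b=n/2$, so that $k/b\le2^{11}\gamma$. Each vertex $v$ gives points $x_v,x_v'\in P$ and $z_v,z_v'\in N$, where $x_v$ and $z_v$ are large. Put demand $1$ on $(x_v,z_v')$ and $(x_v',z_v)$, demand $1+1/t$ on $(x_v',z_v')$, and demand $1$ on $(x_v,z_{v'})$ for each arc $v\to v'$.

In the first case, for $v\notin U$ let $i(v)<t$ be the number of vertices on a longest path that avoids $U$ and ends at $v$. Set $u^*(x_v)=1-i(v)/t$ and $u^*(z_v)=(i(v)-1)/t$. For $v\in U$ set both to $1$. For all $v$ set $u^*(z_v')=1-u^*(x_v)$ and $u^*(x_v')=1-u^*(z_v)$. The price is $2n$, and the only unmet pairs are $(x_v',z_v')$ for $v\in U$. As $\Pi=4n$ and $D=1/4$, the lemma yields penalty at most $n/2$ and price at most $2n+32\gamma n$.

Conversely, take a solution within these bounds. The four values of each vertex sum to at least $2$, so they sum to more than $2+128\gamma$ for at most $n/4$ vertices. At most $n/2$ vertices have $(x_v',z_v')$ unmet. Each of the remaining vertices, at least $n/4$ in number, has
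\[
u(x_v)+u(z_v)\le1-1/t+128\gamma\le1-1/(2t).
\]
Along an arc $v\to v'$ between two of them, $u(z_{v'})\ge1-u(x_v)\ge u(z_v)+1/(2t)$. These values lie in $[0,1]$, so every path among the remaining vertices has at most $2t+1$ vertices. For large $n$ this excludes the second case.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:concl}

Three questions remain open.

\paragraph{The best ratio in polynomial time.}
For linear predictors with $\eg=\gamma$, we achieve ratio $\min\{1,C\gamma\}$ for every constant $C$, and conditionally rule out $2^{-(\log(1/\gamma))^{1-\theta}}$. We do not know whether a ratio such as $\sqrt\gamma$ is achievable.

\paragraph{Very small $\ea$.}
Our upper and lower bounds on the running time nearly match when the tolerances are small constant fractions of $\alpha$ and $\gamma$. When $\ea\ll\alpha$, we do not know whether the exponent $\alpha/\ea^2$ can be replaced by $1/\ea$.

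\paragraph{Simpler predictors and other losses.}
Our learners are improper even for $\Hlin$, we have not optimized their sample complexity, and Section~\ref{sec:reduction} uses the linearity of the absolute loss. It would be useful to obtain the same guarantees with simpler predictors and for other losses.

\end{document}
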